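# Exact Error and the Price of Sparsity for Empirical Feature Regularization with High-Dimensional Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with a separable penalty on the coefficients of empirical features (kernel principal components). The kernel is assumed to have an isolated eigenspace whose dimension is proportional to the sample size $m$ and which satisfies three regularity conditions. Examples are the Gaussian kernel on the sphere in $\mathbb R^d$ and a Hamming kernel on strings of length $d$, with uniform inputs, $m\asymp d^k$, Gaussian noise and polynomial targets of degree $k$.

We find the exact limits of the sparsity, of the normalized error in the reproducing kernel Hilbert space, and of the prediction error in that eigenspace. The limits hold uniformly over all regularizers and regularization parameters. They yield a sharp trade-off between sparsity and error: in particular, an output with $o(m)$ nonzero coefficients learns nothing in that eigenspace, even if the target is a single eigenfunction.

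The main ingredient is a theorem on sample covariance matrices of isotropic vectors with dependent coordinates. Under the same regularity conditions, any given 1-Lipschitz function on the sphere is close to its mean at all bulk eigenvectors simultaneously.

**Keywords:** Empirical features, sparsity, concave regularizer, high-dimensional kernel regression, eigenvector universality, mutual information.

## 1. Introduction

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Let $\mathbf z=\{(x_t,y_t)\}_{t=1}^m$ be a sample with regression function $f_\rho$. Write $\widehat\lambda_1\ge\dots\ge\widehat\lambda_m$ for the eigenvalues of $\mathbb K=(K(x_s,x_t))_{s,t}$, and $v_i$ for orthonormal eigenvectors chosen as measurable functions of $\mathbb K$. The *empirical features*
$$\phi_i^{\mathbf x}=\widehat\lambda_i^{-1/2}\sum_{t=1}^m v_i(t)K(\cdot,x_t)$$
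are orthonormal in $\mathcal H_K$. Guo, Fan and Zhou (2016) analyzed the output $f^{\mathbf z}=\sum_ic_i^{\mathbf z}\phi_i^{\mathbf x}$ of the scheme
$$c^{\mathbf z}\in\arg\min_{c\in\mathbb R^m}\Big\{\frac1m\sum_{t}\Big(\sum_ic_i\phi_i^{\mathbf x}(x_t)-y_t\Big)^2+\gamma\sum_i\Omega(|c_i|)\Big\}.\tag{1}$$

Here a *regularizer* is any lower semicontinuous $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(0)=0$. This includes ridge and bridge regression (Frank and Friedman, 1993), SCAD (Fan and Li, 2001) and the kernel projection machine (Blanchard et al., 2004). Put $z_i=\sum_tv_i(t)y_t$. The problem separates, and $c_i^{\mathbf z}=c(\widehat\lambda_i,z_i)$, where
$$c(\lambda,z)\in\arg\min_{c\in\mathbb R}\big\{(\sqrt\lambda\,c-z)^2+m\gamma\,\Omega(|c|)\big\}.\tag{2}$$

For a fixed distribution satisfying regularity and eigenvalue decay conditions, Guo and Zhou (2012) and Guo, Fan and Zhou (2016) obtained learning rates with only $o(m)$ nonzero coefficients. The experiments in the latter paper show two different behaviors. On one-dimensional data with $m=1000$, fewer than 4% of the coefficients are nonzero. On peptide strings, the averages are between 72% and 86%, and the error is about that of ridge regression. This raises two questions. How sparse can (1) be on high-dimensional data? Can some regularizer exploit a structured target there and outperform linear shrinkage?

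The answers depend on the distribution of the individual numbers $z_i$. Limit theorems for spectral measures give only sums of $z_i^2$ over spectral intervals. They cannot tell whether a few features carry such a sum or all features share it. Results on individual eigenvectors typically use independent matrix entries, whereas the $m^2\asymp d^{2k}$ entries of a kernel matrix are functions of only $md$ variables.

We show, under the assumptions of Section 2.1, that the $z_i$ have a Gaussian empirical distribution at each location in the spectrum. This determines the behavior of (1) for all regularizers at once.

## 2. Main Results on Sparsity and Error Analysis

### 2.1 Assumptions and examples

All objects may depend on an integer $n\to\infty$, and $m/n\to\kappa\in(0,\infty)$. The $x_t$ are independent with a law $\rho_X$ of full support, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

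Let $\Psi:X\to\mathbb R^n$ be a feature map. Writing $\Psi=\Psi(x)$ with $x\sim\rho_X$, we assume the following.

**(A1)** $\mathbb E\,\Psi\Psi^T=I$, $|\Psi|^2=n$, and $\sup_{|a|=1}\mathbb E\langle\Psi,a\rangle^6$ is bounded.

**(A2)** $\sup_{\|M\|\le1}\operatorname{Var}(\Psi^TM\Psi)=o(n^2)$.

**(A3)** There are deterministic subsets $\mathcal D_n$ of the unit ball, with $\log|\mathcal D_n|=o(n)$, such that $\langle\Psi,a_n\rangle$ converges in law to $N(0,1)$ whenever $|a_n|=1$ and $\max_{b\in\mathcal D_n}|\langle a_n,b\rangle|\to0$.

Condition (A3) allows non-Gaussian directions, provided a dictionary of subexponential size detects them. The coordinates of $\Psi$ need not be independent.

The kernel and the target satisfy two further conditions.

**(K)** The Mercer expansion splits as $K=K_-+K_0+K_+$, where $K_0(x,x')=\langle\Psi(x),\Psi(x')\rangle/n$. In probability, $\|\mathbb K_+-\tau I\|\to0$ for some $\tau>0$, the rank $n_-$ of $\mathbb K_-$ is $o(m)$, and the smallest nonzero eigenvalue of $\mathbb K_-$ tends to infinity. We allow $K_-=0$.

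**(F)** We have $y_t=f_\rho(x_t)+\sigma\xi_t$, with $\sigma>0$ and independent standard Gaussian $\xi_t$. The target is $f_\rho=f_-+f_0$, where $f_-\in\mathcal H_{K_-}$, $\|f_-\|_K^2=o(n)$, and $f_0=\langle\beta,\Psi\rangle$ with $|\beta|=r>0$. In addition, one of the following holds.

1. The vector $\beta$ is random, independent of the inputs and the noise, and $\|\mathbb E\beta\beta^T\|=O(1/n)$.
2. The vector $\beta$ is arbitrary and deterministic, and a compact group preserves $\rho_X$ and the three kernels and acts irreducibly on $\mathcal H_{K_0}$.

The first alternative includes a randomly placed vector with one nonzero coordinate.

**Example 1** Let $\rho_X$ be uniform on the unit sphere of $\mathbb R^d$. Let $K(x,x')=\sum_ja_j\langle x,x'\rangle^j$ with fixed summable $a_j\ge0$. Assume that $a_0,\dots,a_k$ and at least one later coefficient are positive. Gaussian kernels of fixed width have this form.

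**Example 2** Let $\rho_X$ be uniform on strings of length $d$ over a fixed alphabet of $Q\ge2$ letters. For fixed $a>0$, let
$$K(x,x')=\prod_{l=1}^d\Big(1+\frac ad\big(Q\mathbf 1\{x_l=x_l'\}-1\big)\Big).$$
For $d>a$ this is a multiple of an exponential of the Hamming distance.

In both examples, fix $k\ge1$ and let $\Psi$ list an orthonormal basis of the eigenspace of degree $k$, so that $n\asymp d^k$. Multiply $K$ by the constant that makes the corresponding eigenvalue $1/n$. Appendix A verifies all the assumptions for every sequence of polynomials $f_\rho$ of degree $k$ with bounded $\|f_\rho\|_\rho$ and $\|f_0\|_\rho=r$.

### 2.2 Sparsity and exact errors

Put $\ell_\pm=(1\pm\sqrt\kappa)^2$. Let $\ell$ have the Marchenko–Pastur law, with density
$$\frac{\sqrt{(\ell_+-\ell)(\ell-\ell_-)}}{2\pi\kappa\ell}\qquad\text{on }(\ell_-,\ell_+)$$
and mass $(1-1/\kappa)_+$ at zero. With standard Gaussian variables $g_1,g_2$, independent of each other and of $\ell$, define
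$$\lambda=\ell+\tau,\qquad s=r\sqrt\ell\,g_1,\qquad z=s+\sigma g_2.\tag{3}$$
Let $s_i=\sum_tv_i(t)f_0(x_t)$.

**Theorem 1** *Assume (A1)–(A3), (K) and (F). The empirical distribution of the triples $(\widehat\lambda_i,s_i,z_i)$, $i>n_-$, converges in probability to the law of $(\lambda,s,z)$ in the quadratic Wasserstein distance.*

Let $\Pi$ be the orthogonal projection onto $\mathcal H_{K_0}$; it is the same in $\mathcal H_K$ and in $L^2_{\rho_X}$. Define
$$p^{\mathbf z}=\frac1m\#\{i:c_i^{\mathbf z}\ne0\},\qquad \mathcal R(f)=\|\Pi(f-f_\rho)\|_\rho^2.$$
Both $\|f-f_\rho\|_\rho^2$ and $n^{-1}\|f-f_\rho\|_K^2$ are at least $\mathcal R(f)$, and $\mathcal R(0)=r^2$.

**Theorem 2** *Under the assumptions of Theorem 1, with $c=c(\lambda,z)$ given by (2),*
$$\begin{aligned}
p^{\mathbf z}&=\mathbb P(c\ne0)+o_P(1),\\
n^{-1}\|f^{\mathbf z}-f_\rho\|_K^2&=r^2+\kappa\,\mathbb E\Big[c^2-\frac{2cs}{\sqrt\lambda}\Big]+o_P(1),\\
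\mathcal R(f^{\mathbf z})&=r^2+\kappa\,\mathbb E\Big[\frac{\ell c^2}{\lambda}-\frac{2cs}{\sqrt\lambda}\Big]+o_P(1).
\end{aligned}\tag{4}$$
*The supremum of the remainders over all regularizers, all $\gamma>0$ and all choices of minimizers tends to zero in probability.*

*The formulas also hold for any fixed rule with $|c(\lambda,z)|\le C|z|/\sqrt\lambda$, provided that $c$ and $\mathbf 1\{c\ne0\}$ are almost surely continuous under (3).*

By uniformity, $\Omega$ and $\gamma$ may be chosen from the data in any way, including cross-validation. Set
$$\mu=\frac{\sigma^2}{r^2},\qquad W=\frac{\ell z^2}{(\ell+\mu)^2},\qquad T(p)=\kappa\sup_{\mathbb P(B)\le p}\mathbb E[W\mathbf 1_B],$$
and
$$\mathcal R_*=r^2-T(1)=r^2\Big(1-\kappa\,\mathbb E\frac{\ell}{\ell+\mu}\Big).$$
The function $T$ is continuous, vanishes at zero, and increases strictly up to $p_*=\min\{1,1/\kappa\}$.

**Corollary 3** *Under the assumptions of Theorem 1, uniformly in $\Omega$ and $\gamma$,*
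$$\mathcal R(f^{\mathbf z})\ge r^2-T(p^{\mathbf z})-o_P(1).\tag{5}$$
*Thus $p^{\mathbf z}\to0$ permits no improvement on $\mathcal R(0)$, and $\mathcal R(f^{\mathbf z})\to\mathcal R_*$ requires $p^{\mathbf z}\ge p_*-o_P(1)$.*

*For each $0<p<p_*$, the bound is attained, with limiting sparsity $p$, by the rule*
$$c=\frac{\sqrt\lambda\,z}{\ell+\mu}\mathbf 1\{W>t\},\qquad\text{where }\ell=(\lambda-\tau)_+\text{ and }\mathbb P(W>t)=p.$$

**Corollary 4** *Assume in addition that $\mu>\tau$. Ridge regression with $m\gamma=\mu-\tau$ has $\mathcal R(f^{\mathbf z})\to\mathcal R_*$ in probability. There is a constant $\Delta=\Delta(\kappa,\tau,r,\sigma)>0$ such that*
$$\inf_{\Omega\text{ concave},\ \gamma>0}\mathcal R(f^{\mathbf z})\ge\mathcal R_*+\Delta-o_P(1).$$

For illustration, as $\kappa\to0$ the ratio $T(p)/T(1)$ tends to $\mathbb E[g_1^2;|g_1|>t]$, where $\mathbb P(|g_1|>t)=p$. This is about $0.99$ at $p=0.75$, $0.44$ at $p=0.1$, and $0.08$ at $p=0.01$. Discarding a quarter of the features is almost free, while strong sparsity is expensive. This agrees qualitatively with the peptide experiment, although our assumptions have not been verified for those data.

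**Remark 5** The second formula in (4) gives the whole RKHS error. The third gives one component of the prediction error. If $K_-=0$ and the integral operator of $K_+$ has norm $o(1/n)$, the remaining component is $o_P(1)$, since $\|f^{\mathbf z}\|_K^2=O_P(n)$. When $K_-\neq0$, we do not determine the prediction error in $\mathcal H_{K_-}$. The lower bounds apply to the whole prediction error in every case. The rule attaining (5) need not arise from a regularizer.

### 2.3 A general theorem on eigenvectors

Let $A$ be the $m\times n$ matrix with rows $e_t^T=\Psi(x_t)^T/\sqrt n$. Put $H=A^TA$ and $G=AA^T=\mathbb K_0$. Fix a compact interval $\mathcal I\subset(\ell_-,\ell_+)$ and a sequence $\delta_n\to0$. The set of approximate bulk eigenvectors is
$$\mathcal U=\{u\in S^{n-1}:|(H-\ell)u|\le\delta_n\text{ for some }\ell\in\mathcal I\}.$$

**Theorem 6** *Assume (A1)–(A3). Let $\Phi=\Phi_n$ be a deterministic 1-Lipschitz function on $S^{n-1}$, with mean $\overline\Phi$ under the uniform measure. Then*
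$$\sup_{u\in\mathcal U}|\Phi(u)-\overline\Phi|\to0\qquad\text{in probability}.$$

For example, in any prescribed orthonormal basis, the coordinates of $\sqrt n\,u$ have an asymptotically standard Gaussian empirical distribution, for all bulk eigenvectors $u$ at once. We need approximate eigenvectors because the small perturbation $\mathbb K_+-\tau I$ can change the exact ones completely.

### 2.4 Connections to ridge regression and other work

Ghorbani et al. (2021) introduced the kernel decomposition behind (K). Exact learning curves of kernel ridge regression at $m\asymp d^k$ were obtained by Misiakiewicz (2022), Hu and Lu (2022) and Xiao et al. (2022), who also allow targets of higher degree.

In linear regression with general covariance, Green and Romanov (2024) computed the limiting risk of principal component regression. Optimality among spectral filters is studied by Kim et al. (2026), Lecoiu et al. (2026), Lu et al. (2026) and Stark et al. (2026). For a given filter, all these estimators are linear in the labels. Silin and Fan (2022) proved risk bounds for thresholding principal components. To our knowledge, exact errors for nonlinear rules such as (2) were not available for nonlinear kernels in this regime.

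Gaussian limits for eigenvector projections are known for ensembles built from independent entries (Bloemendal et al., 2016; Bourgade and Yau, 2017). Those results treat a single prescribed projection, which Theorem 6 does not. Theorem 6 treats arbitrary Lipschitz statistics and dependent coordinates, and it uses no local spectral law.

The idea that an entropy inequality can force approximate eigenvectors to be Gaussian is due to Backhausz and Szegedy (2019), for random regular graphs. Here we obtain such an inequality by revealing the sample points one at a time. A separate argument, given next, excludes localized mass.

## 3. Properties of Approximate Eigenvectors

We use four known facts. Constants $c,C>0$ do not depend on $n$.

- Under (A1), $\|H\|\le C$ with probability tending to one (Tikhomirov, 2018). To apply that result, multiply the rows by independent signs, and add rows if $m<2n$.
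- Under (A1) and (A2), the spectral distribution of $H$ converges in probability to a law $\nu$ (Bai and Zhou, 2008). Its Stieltjes transform $g(\zeta)=\int(x-\zeta)^{-1}d\nu(x)$ satisfies
$$\zeta=-\frac1g+\frac{\kappa}{1+g}.\tag{6}$$
In particular, $c\le\operatorname{Im}g\le C$ on $\mathcal I+\mathrm i(0,1]$. The corresponding limit for $G$ is the law of $\ell$ in (3).
- In a product of at most $m$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $h$ with probability at most $2e^{-h^2/m}$ (Talagrand, 1995, Proposition 2.1.1).
- For a 1-Lipschitz $\Phi$, the uniform measure of $\{|\Phi-\overline\Phi|\ge h\}$ in $S^{n-1}$ is at most $2e^{-ch^2n}$ (Lévy's inequality).

**Lemma 7** *Assume (A1) and (A2). Fix $0<\eta\le1$ and a finite set $\mathcal Z\subset\mathcal I+\mathrm i\eta$. Let $A'$ have $m-o(m)$ independent rows $e_t'$ distributed as $e_1$. For large $n$ and each deterministic $a\in\mathbb R^n$, the following holds with probability at least $1/2$. We have $\|A'\|\le C$, and for each $\zeta\in\mathcal Z$ the vector $w=(A'^TA'-\zeta)^{-1}a$ satisfies*
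$$c|a|^2\le\operatorname{Im}a^Tw=\eta|w|^2\le C|a|^2,\qquad \sum_t|e_t'^Tw|^4\le\frac{C_\eta|a|^4}{n}.\tag{7}$$
*Here $c$ and $C$ do not depend on $\eta$ or $\mathcal Z$, while $C_\eta$ may depend on both.*

We call such a matrix $A'$ *typical for $a$*.

**Proof** Take $|a|=1$ and omit the primes. Let $R$ be the resolvent, $R_t$ the resolvent with row $t$ removed, and $q_t=e_t^TR_te_t$. Since $\operatorname{Im}[\zeta(1+q_t)]\ge\eta$, we have $|1+q_t|\ge\eta/|\zeta|$. The rank-one update formula gives
$$e_t^TRa=\frac{e_t^TR_ta}{1+q_t},\qquad a^T(R-R_t)a=-\frac{(e_t^TR_ta)^2}{1+q_t}.$$
By (A1), $\mathbb E|e_t^TR_ta|^4\le C_\eta/n^2$. Markov's inequality gives the second bound in (7). The Efron–Stein inequality gives $\operatorname{Var}(a^TRa)\le C_\eta/n$.

By (A2) and the convergence to $\nu$, we have $q_t\to g$ in probability. Hence
$$1+\zeta\,\mathbb Ea^TRa=\sum_t\mathbb E\frac{(a^Te_t)(e_t^TR_ta)}{1+q_t}=\frac\kappa{1+g}\,\mathbb Ea^TRa+o(1).$$
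By (6), $a^TRa\to g$ in probability, uniformly in $a$. This proves the first bound. ■

For a set $S$ of rows, let $A_S$ denote the corresponding submatrix.

**Proposition 8** *Assume (A1) and (A2). For every sequence $\epsilon_n\to0$,*
$$\sup_{u\in\mathcal U}\ \max_{|S|\le\epsilon_nm}|A_Su|\to0\qquad\text{in probability}.\tag{8}$$
*For all deterministic subsets $\mathcal D_n$ of the unit ball with $\log|\mathcal D_n|=o(n)$,*
$$\sup_{u\in\mathcal U}\ \max_{a\in\mathcal D_n}|\langle a,u\rangle|\to0\qquad\text{in probability}.\tag{9}$$

**Proof** Enlarge $\epsilon_n$ so that $\epsilon_nm\ge\sqrt m+\log|\mathcal D_n|$. Fix $\eta\in(0,1]$ and an integer $J$. Choose $\mathcal Z$ so that every point of $\mathcal I$ is within $2\eta$ of $\mathcal Z$. Put $h_0=\epsilon_n$ and $h_{j+1}=h_j^{1/3}$. All of $h_0,\dots,h_J$ tend to zero.

*Step 1: changing a few rows makes the sample typical.* Fix $j<J$. Consider a set $S$ of $\lfloor h_jm\rfloor$ rows, and a point $b$ of an $h_j$-net of the ball of radius $C$ in $\mathbb R^S$. There are $\exp(O(mh_j\log(1/h_j)))$ such pairs $(S,b)$.

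Given $A_S$, the vector $a=A_S^Tb$ is fixed. By Lemma 7 and Hamming concentration, one can change at most $h_{j+1}m/2$ rows of $A_{S^c}$ and obtain a matrix $A'$ typical for $a$, except with probability $2\exp(-mh_j^{2/3}/4)$.

By a union bound, with probability tending to one this is possible for all $j,S,b$. The same holds for $S=\emptyset$ and all $a\in\mathcal D_n$, with at most $h_1m/2$ changes. We work on this event, intersected with $\{\|A\|\le C\}$.

*Step 2: a comparison identity.* Let $u\in\mathcal U$ have approximate eigenvalue $\ell$, and choose $\zeta\in\mathcal Z$ with $|\zeta-\ell|\le2\eta$. Take $S,a,A'$ from Step 1. Let $S'$ be the set of changed rows, and let $w=(A'^TA'-\zeta)^{-1}a$. Then
$$u^Ta+(A_S^TA_Su)^Tw=u^T(H-\zeta)w-(A_{S'}u)^TA_{S'}w+(A'_{S'}u)^TA'_{S'}w.$$
By (7), $|w|\le C/\sqrt\eta$ and $|A'_{S'}w|^4\le C_\eta|S'|/n=o(1)$. Therefore
$$\big|u^Ta+(A_S^TA_Su)^Tw\big|\le C\sqrt\eta+C_\eta|A_{S'}u|+o(1).\tag{10}$$

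*Step 3: proof of (8).* Order the rows by decreasing $|e_t^Tu|$, and let $S_j$ consist of the first $\lfloor h_jm\rfloor$. For some $j<J$ we have $|A_{S_{j+1}\setminus S_j}u|^2\le C/J$.

Take $S=S_j$ and a net point $b$ within $h_j$ of $A_Su$. Then $a=A_S^TA_Su+o(1)$. The set $S'$ is disjoint from $S_j$ and has at most $|S_{j+1}\setminus S_j|$ elements, so $|A_{S'}u|^2\le C/J$. Since $u^Ta$ is real, taking imaginary parts in (10) gives
$$c|a|^2\le C\sqrt\eta+C_\eta J^{-1/2}+o(1).$$
Moreover,
$$|A_{S_0}u|^2\le|A_Su|^2=u^Ta+o(1)\le|a|+o(1).$$
Letting $n\to\infty$, then $J\to\infty$, and then $\eta\to0$ proves (8).

Finally, (9) follows from (10) with $S=\emptyset$, by applying (8) to $S'$ and letting $\eta\to0$. ■

## 4. General Analysis of Eigenvectors

We now prove Theorem 6 by estimating the mutual information between the sample and a noisy approximate eigenvector in two ways. If the eigenvector lay in an exponentially small set, this information would be too small for the eigenvalue equation to hold.

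**Proof of Theorem 6** Suppose the conclusion fails. Then there is $h>0$ such that, along a subsequence and with probability bounded below, some $u\in\mathcal U$ has $|\Phi(u)-\overline\Phi|\ge2h$. Choose such a $u$ as a measurable function of $H$.

*Step 1: conditioning.* Discard at most half of the probability of this event, so that on the remainder $\|H\|\le C$, and the convergence to $\nu$ and (9) hold uniformly. Since (8) holds for every sequence $\epsilon_n\to0$, we can also arrange that, uniformly on the remainder,
$$\lim_{b\downarrow0}\limsup_{n\to\infty}\max_{|S|\le bm}|A_Su|=0.\tag{11}$$

Divide $\mathcal I$ into intervals of length at most $1/n$, and keep the one most likely to contain the approximate eigenvalue. Along a further subsequence, we obtain events $\mathcal F$ with $\mathbb P(\mathcal F)\ge c/n$ and a fixed number $\ell\in\mathcal I$ such that $|(H-\ell)u|\to0$ uniformly on $\mathcal F$. These events can be chosen invariant under permutations of the rows. From now on, probabilities and entropies are conditional on $\mathcal F$.

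Fix $\eta>0$ and a small $\epsilon>0$. With an independent $\omega\sim N(0,I/n)$, put
$$\Gamma=\big((H-\ell)^2+\eta^2\big)^{-1/2},\qquad w=u+\epsilon\Gamma\omega,\qquad \bar w=w/|w|.$$

*Step 2: upper bound on the information.* Write $\operatorname{Ent}$ for differential entropy. Given $A$, the vector $w$ is Gaussian, so
$$\frac1n\operatorname{Ent}(w\mid A)=\frac12\log\frac{2\pi e}{n}+\log\epsilon-L_\eta+o(1),$$
where
$$L_\eta=\frac12\int\log\big((x-\ell)^2+\eta^2\big)\,d\nu(x).$$

If $\epsilon/\eta$ is small, then with probability tending to one $|w|\le1+2\epsilon/\eta$ and $|\Phi(\bar w)-\overline\Phi|\ge h$. By Lévy's inequality, this set has volume at most $2e^{-ch^2n}(1+2\epsilon/\eta)^n$ times that of the unit ball.

Bound the entropy on this set by its log-volume. On its complement, use the Gaussian maximum entropy bound and $\mathbb E|w|^2\le C$. This gives
$$\frac1n\operatorname{Ent}(w)\le\frac12\log\frac{2\pi e}{n}+\frac{2\epsilon}\eta-ch^2+o(1).$$
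Consequently,
$$\limsup\frac{I(w;A)}n\le\log\frac1\epsilon+L_\eta+\frac{2\epsilon}\eta-ch^2.\tag{12}$$

*Step 3: partial sums.* Call a sequence of random vectors $a$ *diffuse* if $\max_{b\in\mathcal D_n}|\langle a,b\rangle|\to0$ in probability, with $\mathcal D_n$ as in (A3).

Gaussian quadratic forms concentrate and the spectrum converges to $\nu$. Hence there are constants $\ell'$ and $\epsilon'>0$ such that, in probability,
$$\bar w^TH\bar w\to\ell',\qquad |\varrho|\to\epsilon',\qquad\text{where }\varrho=(H-\ell')\bar w.$$
We have $\ell'\to\ell$ as $\epsilon\to0$. Also $\epsilon'\le\epsilon$, because the Rayleigh quotient minimizes the residual, $\|(H-\ell)\Gamma\|\le1$, and the limit of $|w|$ is at least one.

Both $\bar w$ and $\varrho$ are diffuse, by (9) and a Gaussian union bound. Property (11) holds in probability for $\bar w$, since $\mathbb E\sum_t(e_t^T\Gamma\omega)^4=O(1/n)$.

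Fix $0<\theta<1$. Put $t=\lfloor\theta m\rfloor+1$ and
$$H_t=\sum_{s<t}e_se_s^T,\qquad N=(H_t-\theta H)\bar w.$$
We claim that $N$ is diffuse and that, in probability,
$$\langle N,\bar w\rangle\to0,\qquad\langle N,\varrho\rangle\to0,\qquad|N|^2\to\theta(1-\theta)\ell'.\tag{13}$$

Indeed, given $w$ and the unordered rows, the first $t-1$ rows form a uniformly random subset. Couple it with a subset defined by independent Bernoulli$(\theta)$ variables $B_s$, so that the two differ in $O_P(\sqrt m)$ places. By (11),
$$N=\sum_s(B_s-\theta)(e_s^T\bar w)\,e_s+o_P(1).$$
By (11) again, deleting the terms with $n(e_s^T\bar w)^2>M$ changes this sum by an amount that vanishes as $n\to\infty$ and then $M\to\infty$.

The inner product of the truncated sum with a fixed unit vector is sub-Gaussian with variance proxy $CM/n$. This gives diffuseness and the first two limits in (13). Its squared norm has conditional mean $\theta(1-\theta)\sum_s(e_s^T\bar w)^2$, summed over the retained rows. Its conditional variance is at most $CM^2n^{-2}\operatorname{tr}G^2=O(1/n)$. This proves the last limit.

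*Step 4: the information in one row.* Put
$$b=(H_t-\theta\ell')\bar w=\theta\varrho+N.$$
This vector is a function of $(w,e_1,\dots,e_{t-1})$. It is diffuse, and by (13),
$$\langle\bar w,b\rangle\to0,\qquad |b|^2\to\sigma_\theta^2:=\theta^2\epsilon'^2+\theta(1-\theta)\ell'.$$

Let $D_t$ be the relative entropy of the law of $(w,e_1,\dots,e_t)$ with respect to the law obtained by replacing $e_t$ with an independent unconditioned row. Consider
$$U_1=\sqrt n\,e_t^T\bar w,\qquad U_2=\sqrt n\,e_t^Tb.$$
With the independent row, (A3) and the Cramér–Wold theorem show that $(U_1,U_2)$ converges in law to $N(0,1)\otimes N(0,\sigma_\theta^2)$.

With the actual row, we use the exchangeability of rows $t,\dots,m$ and the identity
$$(H-H_t)\bar w=(1-\theta)(\ell'\bar w+\varrho)-N.$$
Together with (13) and bounded convergence, these give
$$\begin{aligned}
\mathbb EU_1^2&=\frac{n}{m-t+1}\,\mathbb E\langle(H-H_t)\bar w,\bar w\rangle\to\alpha:=\frac{\ell'}\kappa,\\
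\mathbb EU_1U_2&=\frac{n}{m-t+1}\,\mathbb E\langle(H-H_t)\bar w,b\rangle\to\chi:=-\frac{\theta(\ell'-\epsilon'^2)}\kappa.
\end{aligned}$$
In the same way $\mathbb EU_2^2$ is bounded. By (11), $U_1^2$ is uniformly integrable, and hence so is $U_1U_2$. Every weak limit of $(U_1,U_2)$ therefore has the two moments $\alpha$ and $\chi$.

Relative entropy decreases under measurable maps and is jointly lower semicontinuous. We bound it for the two limit laws by the variational formula. As test function, take the log-likelihood ratio of
$$U_1\sim N(0,\alpha),\qquad U_2\mid U_1\sim N(\chi U_1/\alpha,\ \sigma_\theta^2)$$
against $N(0,1)\otimes N(0,\sigma_\theta^2)$. It involves only $U_1^2$ and $U_1U_2$, and we obtain
$$\liminf D_t\ge\frac12(\alpha-1-\log\alpha)+\frac{\chi^2}{2\alpha\sigma_\theta^2}.\tag{14}$$

*Step 5: summation.* The chain rule gives
$$\sum_{t=1}^mD_t=I(w;A)+\log\frac1{\mathbb P(\mathcal F)}=I(w;A)+O(\log n).$$
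By (14) and Fatou's lemma,
$$\liminf\frac{I(w;A)}n\ge\frac\kappa2(\alpha-1-\log\alpha)+\frac{(\ell'-\epsilon'^2)^2}{2\ell'}\int_0^1\frac{\theta\,d\theta}{\theta\epsilon'^2+(1-\theta)\ell'}.$$
The last term equals $\frac12\log(\ell'/\epsilon'^2)-(\ell'-\epsilon'^2)/(2\ell')$. Since $\epsilon'\le\epsilon$, it follows that
$$\liminf\frac{I(w;A)}n\ge\log\frac1\epsilon+L(\ell'),\tag{15}$$
where
$$L(x)=\tfrac12\big(x+(1-\kappa)\log x+\kappa\log\kappa-\kappa-1\big).$$

*Step 6: the constants agree.* We have
$$\int\log(x-\zeta)\,d\nu(x)=-\log g+\kappa\log(1+g)-1-\zeta g,$$
because by (6) both sides have derivative $-g$, and their difference vanishes at infinity.

At $\zeta=\ell+\mathrm i0$, the number $g$ is a nonreal root of $\ell g^2+(\ell+1-\kappa)g+1=0$. Hence
$$|g|^2=\frac1\ell,\qquad|1+g|^2=\frac\kappa\ell,\qquad\operatorname{Re}g=-\frac{\ell+1-\kappa}{2\ell}.$$
Taking real parts shows that $L_\eta\to L(\ell)$ as $\eta\to0$.

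Now combine (12) and (15), let $\epsilon\to0$, and then let $\eta\to0$. We obtain $L(\ell)\le L(\ell)-ch^2$, a contradiction. ■

## 5. Proofs of the Results on Sparsity and Error

Under the second alternative in (F), replace $f_\rho$ by an independent Haar-distributed translate. This does not change the joint law of the kernel matrices, the $s_i$, the $z_i$ and the errors. Schur's lemma gives $\mathbb E\beta\beta^T=r^2I/n$. We may therefore assume the first alternative.

**Proof of Theorem 1** Let $V$ have columns $v_i$, $i>n_-$. Put $\ell_i=\widehat\lambda_i-\tau$ and $\Lambda=\operatorname{diag}(\ell_i)_{i>n_-}$.

By (K) and Weyl's inequalities, $-o_P(1)\le\ell_i\le C$ for these indices with probability tending to one. Their empirical distribution converges to the law of $\ell$. In operator norm,
$$GV-V\Lambda=-\mathbb K_-V+o_P(1).$$
Thus $\mathbb K_-V$ has bounded norm and rank $o_P(m)$. Since the nonzero eigenvalues of $\mathbb K_-$ diverge, $\|V^T\mathbb K_-V\|\to0$. It follows that
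$$\|V^TGV-\Lambda\|=o_P(1),\qquad\sum_{i>n_-}|(G-\ell_i)v_i|^2=o_P(m).\tag{16}$$

Bessel's inequality in $\mathcal H_K$ gives
$$\sum_i\widehat\lambda_i^{-1}\Big(\sum_tv_i(t)f_-(x_t)\Big)^2\le\|f_-\|_K^2=o(n).\tag{17}$$
For $i>n_-$ we may therefore replace $z_i$ by $s_i+\sigma v_i^T\xi$. Given the inputs and the target, the $v_i^T\xi$ are independent standard Gaussian variables.

It remains to study $s_i=\sqrt n\langle A^Tv_i,\beta\rangle$. Let $\mathbb E_\beta$ denote expectation over $\beta$ alone. For a Lipschitz function $\varphi$, the functions
$$u\mapsto\mathbb E_\beta\,\varphi(\sqrt n\langle u,\beta\rangle),\qquad u\mapsto n\,\mathbb E_\beta\langle u,\beta\rangle^2$$
have bounded Lipschitz constants on $S^{n-1}$. Their means tend to $\mathbb E\varphi(rg_1)$ and $r^2$. By Theorem 6, the conditional law of $\sqrt n\langle u,\beta\rangle$ converges to $N(0,r^2)$, together with its second moment, uniformly over $u\in\mathcal U$ and in probability.

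Fix $\mathcal I$. By (16), we can choose $\delta_n\to0$ with $\delta_n\ge m^{-1/2}$ so that all but $o_P(m)$ indices satisfy $|(G-\ell_i)v_i|\le\delta_n$. Group those with $\ell_i\in\mathcal I$ according to a partition of $\mathcal I$ into $O(1/\delta_n)$ intervals of length at most $\delta_n$.

Let $i\ne j$ belong to one group, and let $v$ be any unit vector in the span of $v_i$ and $v_j$. Then $|A^Tv|^2=\ell_i+O(\delta_n)$, and $A^Tv/|A^Tv|$ is an approximate eigenvector of $H$ with error $O(\delta_n)$. By the previous paragraph and the Cramér–Wold theorem, $s_i$ and $s_j$ are asymptotically independent $N(0,r^2\ell_i)$ variables given the inputs, uniformly over such pairs.

Sum a bounded Lipschitz function of $(\ell_i,s_i,v_i^T\xi)$ over a group of size $M$. The sum differs from its Gaussian mean by $O(\sqrt M)+o_P(1)M$ in conditional $L^2$ norm. Over all groups, the difference is $O(\sqrt{m/\delta_n})+o_P(m)=o_P(m)$. The convergence of second moments gives uniform integrability of the $s_i^2$ in these groups.

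For every remaining index $i>n_-$, (16) gives $\mathbb E_\beta s_i^2\le C\ell_i+o_P(1)$. This handles the indices with $\ell_i$ near zero. The others form an arbitrarily small proportion as $\mathcal I$ increases to $(\ell_-,\ell_+)$, and they have bounded second moments. The theorem follows. ■

**Proof of Theorem 2** Comparison with $c=0$ in (2) gives $|c(\lambda,z)|\le2|z|/\sqrt\lambda$. The first $n_-$ eigenvalues diverge, so (17) implies
$$\sum_{i\le n_-}(c_i^{\mathbf z})^2=o_P(n),\qquad\sum_i(c_i^{\mathbf z})^2=O_P(n),$$
uniformly over the rules. We may thus omit $f_-$ and the first $n_-$ features from both errors.

We have $\|f_0\|_K^2=nr^2$, $\|\Pi f\|_\rho^2=\|\Pi f\|_K^2/n$, and
$$\langle f_0,\phi_i^{\mathbf x}\rangle_K=\frac{s_i}{\widehat\lambda_i^{1/2}},\qquad\langle\Pi\phi_i^{\mathbf x},\Pi\phi_j^{\mathbf x}\rangle_K=\frac{v_i^TGv_j}{(\widehat\lambda_i\widehat\lambda_j)^{1/2}}.$$
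By (16), the formulas (4) therefore hold uniformly with expectations replaced by empirical averages over $i>n_-$. For a fixed rule, Theorem 1 completes the proof.

For uniformity over regularizers, put $b=\sqrt\lambda|z|$. A minimizer has the sign of $z$ or is zero, and its absolute value minimizes $\lambda c^2-2bc+m\gamma\Omega(c)$ over $c\ge0$. Let $c,c'$ be such minimizers for $(\lambda,b)$ and $(\lambda',b')$. Adding the two optimality inequalities gives
$$(c-c')\big[(\lambda-\lambda')(c+c')+2(b'-b)\big]\le0.\tag{18}$$
On a bounded region with $\lambda\ge\tau/2$, the minimizers are bounded. There, $b'-b>C|\lambda-\lambda'|$ implies $c\le c'$, with $C$ independent of $\Omega$ and $\gamma$.

Cover the region by squares of side $h$, with no boundary on $\lambda=\tau$. Within each strip of squares in the $b$-direction, this monotonicity shows that the oscillations of $c$ sum to $O(1)$. The same is true for $\mathbf 1\{c\ne0\}$.

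Under (3), $b$ has a bounded conditional density given $\lambda$. The mean oscillation is therefore $O(h)$, uniformly in $\Omega$ and $\gamma$. By Theorem 1, it is $O(h)+o_P(1)$ under the empirical distribution. So, up to a uniformly small error, all three averages reduce to finitely many integrals over squares, and these converge.

The part outside the region is controlled by $|c|\le2|z|/\sqrt\lambda$ and the convergence of second moments. Letting $h\to0$ and then enlarging the region proves uniformity. ■

**Proof of Corollary 3** Since $\mathbb E[s\mid\ell,z]=\ell z/(\ell+\mu)$, completing the square in (4) gives
$$\mathcal R(f^{\mathbf z})=\mathcal R_*+\kappa\,\mathbb E\Big[\ell\Big(\frac c{\sqrt\lambda}-\frac z{\ell+\mu}\Big)^2\Big]+o_P(1).\tag{19}$$
The integrand is nonnegative and equals $W$ on $\{c=0\}$. The first formula in (4) and the uniform continuity of $T$ give (5).

The stated rule makes the integrand vanish on $\{W>t\}$, which is a set attaining the supremum in $T(p)$. It also satisfies the conditions in the last part of Theorem 2. ■

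**Proof of Corollary 4** Ridge regression has $c=\sqrt\lambda z/(\lambda+m\gamma)$. For $m\gamma=\mu-\tau$, the integrand in (19) vanishes.

Let $\Omega$ be concave. Fix $\lambda$, and put $w(z)=\sqrt\lambda\,c(\lambda,z)$ and $\vartheta=\lambda/(\ell+\mu)\in(0,1)$. The integrand in (19) is $\ell\lambda^{-2}(w(z)-\vartheta z)^2$, and it suffices to consider $z>0$.

By (18), $w$ is nondecreasing. At a positive minimizer the concave penalty is differentiable. Stationarity then shows that $z-w(z)$ is nonincreasing on $\{w>0\}$.

Let $z_0=\inf\{z>0:w(z)\ge\vartheta z\}\in[0,\infty]$ and $t=(1-\vartheta)z_0$. The monotonicity just noted gives
$$w(z)\le(z-t)_+\le\vartheta z\quad(z<z_0),\qquad w(z)\ge(z-t)_+\ge\vartheta z\quad(z>z_0).$$
So soft thresholding at level $t$ is pointwise at least as close to $\vartheta z$ as $w$ is. By compactness,
$$\varepsilon(\vartheta):=\min_{0\le t\le\infty}\mathbb E\big((|g_1|-t)_+-\vartheta|g_1|\big)^2>0.$$
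The claim follows with $\Delta=\kappa r^2\,\mathbb E[\ell(\ell+\mu)\lambda^{-2}\varepsilon(\vartheta)]$. ■

## Appendix A. Verification of Examples 1 and 2

Let $\Psi_j$ list an orthonormal basis of the eigenspace of degree $j$, and let $n_j$ be its dimension. For fixed $j$, we have $n_j\asymp d^j$. On the sphere, the basis consists of spherical harmonics. On strings, it consists of products of $j$ orthonormal mean-zero functions of distinct letters.

The orthogonal group in the first case, and permutations of positions and of the letters at each position in the second, act transitively on $X$ and irreducibly on each eigenspace. Hence $|\Psi_j|^2=n_j$. Before normalization,
$$K(x,x')=\sum_ja_{j,d}\,\frac{\langle\Psi_j(x),\Psi_j(x')\rangle}{n_j}.$$
The sequence $(a_{j,d})_j$ converges in $\ell^1$. Its limit is $(a_j)_j$ in Example 1 and $((a(Q-1))^j/j!)_j$ in Example 2.

*Condition (A1).* For polynomials of fixed degree and fixed $p<\infty$, the $L^p$ norm is at most a constant times the $L^2$ norm, uniformly in $d$ (Beckner, 1992; Mossel et al., 2010).

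*Condition (A2).* We may take $M$ symmetric. On the sphere, $\Psi^TM\Psi/n$ is a polynomial of degree at most $2k$ bounded by one. Bernstein's inequality on great circles bounds its gradient by $2k$. The Poincaré inequality then bounds its variance by $4k^2/(d-1)$.

On strings, let $P_l$ project onto the coordinates involving position $l$. Then $\sum_lP_l=kI$ and $|P_l\Psi|^2=kn/d$. Changing letter $l$ changes $\Psi^TM\Psi$ by at most $4|P_lM\Psi|\sqrt{kn/d}+4kn/d$. The Efron–Stein inequality gives variance $O(n^2/d)$.

*Condition (A3).* Identify a coefficient vector isometrically with a symmetric tensor $F$ of order $k$. On the sphere, $F$ is traceless. On strings, it is a tensor over $\mathbb R^{d(Q-1)}$ supported on distinct positions.

Let $\mathcal D_n$ contain the coordinate vectors and the projections of all products $B_1\otimes B_2$ onto this space of tensors. Here $B_1,B_2$ range over $1/d$-nets of the unit tensors of orders $j$ and $k-j$, for $1\le j<k$. Then $\log|\mathcal D_n|=O(d^{k-1}\log d)=o(n)$.

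If a unit tensor $F$ has vanishing correlation with $\mathcal D_n$, then all its nontrivial matrix unfoldings have vanishing operator norm. Its contractions $F\otimes_jF$, $1\le j<k$, therefore vanish in Hilbert–Schmidt norm. By Nualart and Peccati (2005), the associated normalized element of the $k$-th Gaussian chaos is asymptotically standard Gaussian. For $k=1$ it is exactly Gaussian.

On the sphere, (A3) follows by writing $x=\omega/|\omega|$ with $\omega$ a Gaussian vector. On strings, the influence of each position also vanishes. The invariance principle of Mossel et al. (2010) then says that the multilinear polynomial has the same limit law as its Gaussian counterpart.

*Condition (K).* Let $K_-$ and $K_+$ collect the degrees below and above $k$. The dimension of the low-degree space is $O(m/d)$. By the matrix Chernoff inequality, the empirical second moment matrix of its orthonormal basis is at least $I/2$ with probability tending to one. The nonzero eigenvalues of $\mathbb K_-$ are then at least $cd$.

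For $k<j\le2k$, let $G_j$ be the Gram matrix of the vectors $\Psi_j(x_t)/\sqrt{n_j}$. Theorem 5.62 of Vershynin (2012) gives
$$\mathbb E\|G_j-I\|\le C\sqrt{\frac{\iota\log m}{n_j}},\qquad \iota=\frac1{n_j}\,\mathbb E\max_t\sum_{s\ne t}\langle\Psi_j(x_s),\Psi_j(x_t)\rangle^2.$$
The moment bounds used for (A1) give $\iota\le Cm^{1+1/(2k)}$, so $\|G_j-I\|\to0$ in probability.

The sum over $j>2k$ has constant diagonal. Its off-diagonal part has expected squared Frobenius norm at most $m^2\sum_{j>2k}a_{j,d}^2/n_j=O(1/d)$. This proves (K), with $\tau=\lim a_{k,d}^{-1}\sum_{j>k}a_{j,d}$.

*Condition (F).* A polynomial of degree below $k$ satisfies $\|f_-\|_K^2\le Cd^{k-1}\|f_-\|_\rho^2=o(n)$. The group actions above give the second alternative. ■
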